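# A Short Proof of the Aggregative Efficiency Formula for Generations Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian agents who see their neighbors' actions, but not the sources those neighbors share, lose information. Dasaratha and He computed this loss exactly for symmetric generations networks, using path counts and a Markov chain mixing theorem. We give a short, self-contained proof of their theorem that needs neither tool. Two numbers describe each generation: its accuracy and the disagreement among its members. One inequality shows that accuracy outgrows disagreement, and the formula follows by taking a limit. The method also gives a rate of convergence that is independent of the network.

**Keywords:** social learning, generations networks, aggregative efficiency, Gaussian signals

## 1 Introduction

People who learn from an earlier cohort often consult several individuals who have themselves consulted the same sources. Even a Bayesian cannot fully separate what is new in these individuals' actions from what they have in common. Dasaratha and He (2022, 2026) measure the resulting loss when agents arrive in generations of size $K$. Each agent observes $d$ members of the preceding generation, and any two contemporaries have $c$ observations in common. Their main theorem says that a generation eventually adds the equivalent of

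$$\gamma:=1+\frac{d^2-d}{d^2-d+c}$$

private signals, with $0/0$ read as $0$. This is less than two, although $K$ new signals arrive.

This paper gives a simpler proof of that theorem. The main difficulty is to show that the total weight an agent puts on her neighbors tends to one. Dasaratha and He express the influence of distant predecessors through numbers of paths in the network. They turn these numbers into transition probabilities of a Markov chain, apply a mixing theorem, and deduce that contemporaries' actions become perfectly correlated.

We instead compare two consecutive generations. Let $b$ be the total weight on neighbors, which is at most $d$. Apart from the contribution of new private signals, one round of learning multiplies accuracy by $b$ and multiplies disagreement by at most $(1-c/d)\,b$. The unknown weight cancels in the ratio. So disagreement becomes negligible relative to accuracy, and this forces $b\to1$.

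That one inequality replaces the path counts, the Markov chain, and the mixing theorem. The rest of the proof is also elementary. Each agent needs only the average of her neighbors' log-actions, so Bayes' rule is applied in one dimension. We invert no matrix and use no result about general networks.

The simplification also sharpens the conclusion. Dasaratha and He (2022, Proposition 7) show that a generation adds at most $\gamma+\epsilon$ signals after order $K\log K$ generations. We show that $\max\{5,100/\epsilon\}$ generations suffice for every $K$.

### 1.1 Related Literature

The closest work is Dasaratha and He (2022, 2026). The model and Theorem 1 are theirs. So are the reduction to one variance and one covariance per generation, the recursion for their difference, and the plan of finding the limiting weight before solving for a fixed point. Our contributions are the direct argument for the limiting weight, which is their key lemma, and the uniform bound in Proposition 2.

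We prove the theorem in the fuller form stated in their 2026 paper. Our account of their proof follows the outline in the 2022 presentation, and we have not compared it with the appendix of the 2026 paper. We know of no other proof.

A second group of papers tracks the covariances of Gaussian estimates as they pass through a network. Examples include Mossel, Olsman, and Tamuz (2010), Stolarczyk et al. (2017), and Dasaratha, Golub, and Hak (2023). Proposition 1 is a calculation of this kind, based on the textbook fact that the average of equicorrelated Gaussians is sufficient for their common mean. The factor $1-c/d$ in our inequality is also familiar: it is the Dobrushin (1956) contraction coefficient of Dasaratha and He's Markov chain. We use no result from these papers.

## 2 Model

The state $\omega\in\{0,1\}$ has a uniform prior. Agent $i=1,2,\ldots$ receives a private signal $s_i\sim\mathcal N(\pm1,\sigma^2)$, where $0<\sigma^2<\infty$. Throughout, the upper sign refers to $\omega=1$ and the lower sign to $\omega=0$. Signals are independent given the state. After seeing $s_i$ and the actions of her neighbors $N(i)$, agent $i$ takes the action $a_i$ equal to her posterior probability of $\omega=1$. The network and the agents' rationality are common knowledge.

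Agent $i$ belongs to generation $\lceil i/K\rceil$. Members of generation 1 observe nobody. In each later generation, the $k$-th member observes the positions $\Psi_k\subseteq\{1,\ldots,K\}$ of the preceding generation.

**Definition 1.** The network is *symmetric* with parameters $(d,c)$ if $|\Psi_k|=d\ge1$ for all $k$ and $|\Psi_k\cap\Psi_{k'}|=c$ for all $k\ne k'$. When $K=1$ we set $c=1$.

Put $\tau:=4/\sigma^2$. The *log-signal* $\lambda_i:=2s_i/\sigma^2$ is the log-likelihood ratio of $s_i$, and has distribution $\mathcal N(\pm\tau/2,\tau)$. The *log-action* is $\ell_i:=\ln(a_i/(1-a_i))$. Someone who saw $n$ private signals would have log-action distributed as $\mathcal N(\pm\tau n/2,\tau n)$, which motivates Dasaratha and He's measure of accuracy.

**Definition 2.** Agent $i$ *aggregates $r_i$ signals* if $\ell_i\sim\mathcal N(\pm\tau r_i/2,\tau r_i)$. The *aggregative efficiency* of the network is $\lim_{i\to\infty}r_i/i$.

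We will prove that the numbers $r_i$ and this limit exist in every symmetric network.

## 3 Learning in Symmetric Generations Networks

We first describe rational behavior by a recursion in two numbers. We then find its limit and bound the speed of convergence. The Appendix contains complete proofs.

### 3.1 Two Numbers Describe Each Generation

Let $q:=(d-c)/d^2$. Starting from $R_1=D_1=1$, define

$$b_t=\frac{R_t}{R_t-(1-1/d)D_t},\qquad R_{t+1}=1+b_tR_t,\qquad D_{t+1}=1+qb_t^2D_t. \tag{1}$$

**Proposition 1.** *In a symmetric network, the following hold for every $t\ge1$.*

*(a) The recursion (1) is well defined, with $0<D_t\le R_t$, $\;1\le b_t\le d$, and $R_t\ge t$.*

*(b) Given the state, the log-actions of generation $t$ are jointly Gaussian, with means $\pm\tau R_t/2$, variances $\tau R_t$, and pairwise covariances $\tau(R_t-D_t)$. In particular, $r_i=R_t$ for every $i$ in generation $t$.*

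Thus $R_t$ is the accuracy of generation $t$. We call $D_t$ its *disagreement*, because the difference between two members' log-actions has conditional variance $2\tau D_t$. The proof shows that $b_t$ is the weight that generation $t+1$ puts on the average observed log-action.

The definition of $b_t$ gives $(b_t-1)R_t=(1-1/d)b_tD_t$, so

$$R_{t+1}-R_t=1+\Big(1-\frac1d\Big)b_tD_t. \tag{2}$$

An agent improves on her neighbors by one signal of her own, plus what she extracts from their disagreement.

### 3.2 Aggregative Efficiency

**Theorem 1** (Dasaratha and He). *Every symmetric network with parameters $(d,c)$ satisfies*

$$\lim_{i\to\infty}(r_{i+K}-r_i)=\gamma\qquad\text{and}\qquad\lim_{i\to\infty}\frac{r_i}{i}=\frac{\gamma}{K}=\Big(1+\frac{d^2-d}{d^2-d+c}\Big)\frac1K,$$

*where $0/0$ is read as $0$. Moreover $\gamma<2$. On the range $1\le c\le d$, raising $d$ strictly raises $\gamma$ and raising $c$ strictly lowers it.*

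The idea is visible in (1). The multiplier of $D_t$ is $qb_t$ times the multiplier of $R_t$, and $qb_t\le1-c/d$. When $c\ge1$, it follows that $D_t/R_t\to0$, and hence that $b_t\to1$. Then $D_t$ tends to the solution of $D=1+qD$, and (2) gives the formula.

Equation (2) also explains an example of Dasaratha and He in which two networks with $K=3$ learn at the same rate. With $(d,c)=(3,3)$, disagreement is $1$ and agents eventually extract two thirds of it. With $(d,c)=(2,1)$, disagreement tends to $4/3$ and agents eventually extract half of it. In both cases $\gamma=5/3$.

### 3.3 Finite Populations

One might expect larger generations to need longer before Theorem 1 becomes a good approximation. The next result, which is not needed for the theorem, bounds the wait uniformly.

**Proposition 2.** *In every symmetric network and for every $t\ge5$,*

$$0\le R_{t+1}-R_t-\gamma\le\frac{100}{t}.$$

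*By contrast, $R_5-R_4$ is unbounded over symmetric networks.*

We have not optimized the constant $100$. The second statement shows that no constant would allow the bound to begin before $t=5$.

## 4 Conclusion

The aggregative efficiency formula follows from comparing the growth of disagreement with the growth of accuracy over a single generation. The argument uses only the sizes of neighborhoods and of their pairwise intersections. Theorem 1 and Proposition 2 therefore hold, with the same proofs, when the observation sets change from one generation to the next while $K$, $d$, and $c$ stay fixed.

## Appendix A: Proofs

Sections A.1 and A.2 make up the whole proof of Theorem 1.

### A.1 Proof of Proposition 1

Both parts are proved by induction, starting from $R_1=D_1=1$ and $\ell_i=\lambda_i$ in generation 1.

(a) If $0<D_t\le R_t$, the denominator of $b_t$ lies in $[R_t/d,R_t]$, so $1\le b_t\le d$. Then $R_{t+1}\ge R_t+1$. Also $0\le qb_t\le1$, so $0<D_{t+1}\le1+b_tD_t\le R_{t+1}$.

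(b) Suppose the claim holds for generation $t$. For $i$ in generation $t+1$, let $m_i:=\frac1d\sum_{j\in N(i)}\ell_j$. Given the state, these averages are jointly Gaussian with means $\pm\tau R_t/2$ and

$$\operatorname{Cov}(m_i,m_{i'}\mid\omega)=\tau\Big(R_t-D_t+\frac{|N(i)\cap N(i')|}{d^2}D_t\Big). \tag{3}$$

This equals $\tau R_t/b_t$ when $i=i'$, and is smaller by $\tau qD_t$ when $i\ne i'$.

Observing $(\ell_j)_{j\in N(i)}$ is equivalent to observing $m_i$ and the differences $\ell_j-\ell_{j'}$ for $j,j'\in N(i)$. All the observed $\ell_j$ have the same conditional covariance with $m_i$. So, given the state, the differences are uncorrelated with $m_i$, and by joint normality they are independent of it. Their joint law is the same centered Gaussian in both states, so they drop out of the likelihood ratio.

An observation $x$ from $\mathcal N(\pm\mu,v)$ has log-likelihood ratio $2\mu x/v$, which for $m_i$ is $b_tm_i$. The prior is uniform and $s_i$ is conditionally independent of earlier actions, so Bayes' rule gives

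$$\ell_i=\lambda_i+b_tm_i.$$

Given the state, these variables are jointly Gaussian with means $\pm\tau(1+b_tR_t)/2=\pm\tau R_{t+1}/2$. By (3), their variances are $\tau(1+b_tR_t)=\tau R_{t+1}$, and their pairwise covariances are smaller by $\tau(1+qb_t^2D_t)=\tau D_{t+1}$. ∎

### A.2 Proof of Theorem 1

We show that $R_{t+1}-R_t\to\gamma$. If $d=1$, then (2) gives $R_{t+1}-R_t=1=\gamma$.

Suppose $d\ge2$. Then $c\ge1$, since $K$ disjoint sets of size $d$ cannot fit in $\{1,\ldots,K\}$. By (1), $R_{t+1}\ge t+1$, and $b_t\le d$,

$$\frac{D_{t+1}}{R_{t+1}}=\frac1{R_{t+1}}+\frac{qb_t^2D_t}{1+b_tR_t}\le\frac1{t+1}+\Big(1-\frac cd\Big)\frac{D_t}{R_t}. \tag{4}$$

So $L:=\limsup_t D_t/R_t\in[0,1]$ satisfies $L\le(1-c/d)L$. Hence $L=0$, and $b_t\to1$ by (1).

Now $qb_t^2\to q\le(d-1)/d^2\le1/4$. Thus $D_{t+1}\le1+D_t/2$ for large $t$, and $(D_t)$ is bounded. Therefore $D_{t+1}=1+qD_t+o(1)$, so $\limsup_tD_t$ and $\liminf_tD_t$ both solve $D=1+qD$. This gives $D_t\to1/(1-q)$, and by (2),

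$$R_{t+1}-R_t\longrightarrow1+\frac{1-1/d}{1-q}=1+\frac{d^2-d}{d^2-d+c}=\gamma.$$

In both cases, averaging the increments gives $R_t/t\to\gamma$. Since $r_i=R_{\lceil i/K\rceil}$, the two limits in the theorem follow.

Finally, $\gamma=1$ when $d=1$, and $\gamma=2-c/(d^2-d+c)$ when $c\ge1$. The latter expression is below $2$ and strictly increasing in $d$. It is strictly decreasing in $c$ for $d\ge2$, while for $d=1$ the range $1\le c\le d$ contains only one value. ∎

### A.3 Proof of Proposition 2

The bound is trivial for $d=1$. Let $d\ge2$, so that $c\ge1$ and

$$q\le\frac{d-1}{d^2}\le\min\Big\{\frac14,\frac1{d+1}\Big\}.$$

From (1), $b_1=d$, $R_2=d+1$, and $D_2=1+d-c$.

*Step 1: The weights.* Let $W_t:=R_t-D_t$. Since $qb_t\le1-1/d$, equation (2) gives $R_{t+1}-R_t\ge D_{t+1}$, that is, $W_{t+1}\ge R_t$. By (3), we also have $W_{t+1}=b_t^2(W_t+cD_t/d^2)\ge b_t^2W_t$. So for $t\ge2$, the ratio $y_t:=D_t/W_t$ obeys the following analog of (4):

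$$y_{t+1}\le\frac1{R_t}+qy_t.$$

As $y_2\le d$, we get $y_3\le\frac1{d+1}+\frac d{d+1}=1$. Since $\frac1t+\frac1{2(t-1)}\le\frac2t$ for $t\ge3$, induction gives $y_t\le2/(t-1)$ for all $t\ge3$. Therefore

$$b_t\le\frac{R_t}{W_t}=1+y_t\le1+\frac2{t-1}\qquad(t\ge3). \tag{5}$$

*Step 2: The disagreement.* We have $D_3\le R_3\le1+d(d+1)\le(d+1)^2$, so $q^2D_3\le1$. By (5), $b_3\le2$ and $b_4\le5/3$. Hence

$$D_5=1+qb_4^2+q^2b_4^2b_3^2D_3\le1+\frac{25}{36}+\frac{100}9<13.$$

Let $D^*:=1/(1-q)\in[1,4/3]$ and $E_t:=D_t-D^*$. Then

$$E_{t+1}=qb_t^2E_t+qD^*(b_t^2-1).$$

Since $E_2=q(d^2-D^*)\ge0$, we have $E_t\ge0$ for all $t\ge2$.

We claim that $E_t\le60/t$ for $t\ge5$. This holds at $t=5$ because $D_5<13$. For $t\ge5$, (5) gives $b_t\le3/2$ and $b_t-1\le5/(2t)$, so $b_t^2-1\le25/(4t)$. The inductive step is

$$E_{t+1}\le\frac9{16}\cdot\frac{60}t+\frac13\cdot\frac{25}{4t}<\frac{36}t\le\frac{60}{t+1}.$$

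*Step 3: The increments.* By (2),

$$R_{t+1}-R_t-\gamma=\Big(1-\frac1d\Big)\big(b_tE_t+(b_t-1)D^*\big).$$

For $t\ge5$, this is nonnegative and at most $\frac32\cdot\frac{60}t+\frac5{2t}\cdot\frac43<\frac{100}t$.

*Step 4: No bound holds at $t=4$.* For a prime $p$, take the positions to be the $K=p^2+p+1$ points of the projective plane over $\mathbb F_p$, and the observation sets to be its $K$ lines. Each line has $d=p+1$ points, and any two lines meet in $c=1$ point. Here $D_2=d$ and $b_2=(d+1)/2$. Using $b_3\ge1$,

$$D_4\ge qD_3\ge q^2b_2^2D_2=\frac{(d^2-1)^2}{4d^3}.$$

By (2), $R_5-R_4\ge D_4/2$, which tends to infinity with $p$. ∎
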